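# Estimating Population-Risk Curves Without Algorithmic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a training-sample estimator of the conditional population risk that is consistent for every rotation-equivariant learning rule. The inputs are Gaussian given the labels, their means and common covariance are unknown, and the dimension is proportional to the sample size $n$. No stability, smoothness or convergence of the training dynamics is assumed. The result covers gradient flows of fully connected networks of any fixed depth and arbitrary widths, including ReLU networks. At each fixed accuracy, relative to a norm of the weights, the whole risk curve is recovered up to time $e^{cn}$. The estimator requires neither refitting nor derivatives. The proof splits a small isotropic component from the data and uncovers an approximate symmetry that no equivariant rule can break. Lower bounds show that equivariance and the exponential limit on the number of candidates cannot be dropped.

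## 1. Introduction

Must a training procedure be stable before its test risk can be read from the data it was trained on? Leave-one-out (LOO) methods rely on stability, because they let fits with one observation deleted stand in for the realized fit. Methods that propagate a derivative along the training path need it as well.

Song [24] develops this route for smooth nonconvex gradient flows. Outside a uniformly contractive case, the error bounds there grow exponentially with training time. A pitchfork example with a balanced sample separates the deleted and full paths at time $O(\log n)$. The Hessian assumptions also exclude ReLU networks. We show that, in a standard high-dimensional model, the risk curve can be recovered with none of these restrictions. Symmetry of the learning rule takes the place of stability.

### 1.1. Contributions

The main result is Theorem 7.1. From the training sample we build one distribution $\widehat Q$ of artificial test points. It does not depend on the architecture, loss or optimizer. For each $\delta>0$ there is $c>0$ such that, with probability tending to one, $\widehat Q$ reproduces within $\delta$ the population risks of any $e^{cn}$ normalized predictors returned by a rotation-equivariant rule. The predictors are trained on all $n$ observations and may interpolate them. The population law itself cannot be estimated in this regime.

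Corollaries 7.2 and 7.3 give risk-curve recovery and risk-optimal stopping for gradient flows. Training time enters only through the logarithm of the path length, and the conclusions are uniform in width.

The proof has three parts.

- Theorem 4.3 replaces the population law by a Gaussian law symmetrized within narrow spectral windows of an unobserved part of the data.
- Theorem 5.1 shows that the symmetrized covariance is a function of the observed sample covariance, up to a correction of nearly finite rank.
- A vanishing fraction of the observations, which stay in the training set, estimates that function and that correction.

The price is a Gaussian data model. The results are asymptotic, and they do not contain the distribution-free finite-sample bounds of [24].

### 1.2. Problem formulation

The sample consists of independent copies $(x_i,y_i)_{i\le n}$ of
$$x=My+\xi\in\mathbb R^d,\qquad \xi\sim N(0,\Sigma)\ \text{ independent of }y\in\mathbb R^k. \tag{1}$$
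The matrices $M,\Sigma$ and the law of $y$ are unknown. One-hot labels give Gaussian mixture classification. Taking $y=(1,\text{response})$ gives jointly Gaussian regression, with $\Sigma$ the covariance of the input given the response.

Write $P_0$ for the law of $(x,y)$. We identify a fitted model $f$ with its evaluation loss $F(x,y)=\ell(f(x),y)$. The target is the sample-conditional risk $P_0F=\int F\,dP_0$, with the realized fit held fixed. Along a training path, the target is the curve $t\mapsto P_0F_t$.

### 1.3. Related work

Luo, Ren and Barber [18] and Song [24] approximate deleted paths by linear responses. In proportional dimensions, Patil, Wu and Tibshirani [20] prove consistency of LOO along least-squares gradient descent. Lu, Goodhill and Hu [17] analyze LOO for spectral estimators, including gradient descent up to time of order $\log n$. Bellec [3] treats approximate LOO under general convex penalties. Bellec and Tan [4] and Han and Xu [10] estimate risk at a fixed number of first-order iterations.

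The closest result for networks is that of Han and Imaizumi [9, Theorem 4.3]. It allows nonlinear regression functions, which (1) does not, but it concerns finite widths, smooth activations and a bounded number of steps. Their experiments report that the estimator drifts for ReLU. Richards and Kuzborskij [21] likewise identify nonsmooth activations as an obstacle to stability analysis. Each of the risk estimators above uses the update equations or the optimization problem. We know of no earlier estimator that is consistent for arbitrary equivariant rules under unknown covariance.

Several ingredients come from other work. Equivariance of network training underlies the lower bounds of Ng [19] and Li, Zhang and Arora [14]. For known isotropic covariance, our problem reduces to James–Stein geometry [11]. The function $\varphi$ in Section 5 is the shrinkage function of Ledoit and Péché [13], and its estimation by sample splitting follows Lam [12]. Its validity for individual eigenvectors is known under regularity conditions [8, 15]. Those results do not cover vectors chosen by an arbitrary rule that also sees the labels.

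Bourgade and Yau [6] use a small Gaussian component to mix nearby eigenvectors. Our use of that idea is static and rests on a group Gibbs step as in Liu and Sabatti [16]. The continuity argument in Lemma 4.1 is of the type used by Biane [5].

## 2. Setup and targets

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the Euclidean, operator and Hilbert–Schmidt norms. "With high probability" means with probability tending to one. The matrices $X$ and $Y$ have rows $x_i^\top$ and $y_i^\top$.

**Assumption 2.1 (Proportional Gaussian model).** The law of $y$ is fixed, and $\Omega=\mathbb Eyy^\top$ is finite and invertible. The norm $\|M\|$ is bounded, and $d/n\to\gamma\in(0,\infty)\setminus\{1\}$.

The spectral distribution of $\Sigma$ converges to a law $H$ with compact support in $(0,\infty)$. For some $c_H>0$,
$$H([t-u,t+u])\ge c_Hu\qquad(t\in\operatorname{supp}H,\ 0<u\le1). \tag{2}$$
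A fixed number $r\ge0$ of eigenvalues of $\Sigma$ converge to spikes $t_1,\dots,t_r\in(0,\infty)\setminus\operatorname{supp}H$. The others are uniformly within $o(1)$ of $\operatorname{supp}H$. No spike is exactly critical:
$$\gamma\int \frac{t^2}{(t_j-t)^2}\,H(dt)\ne1. \tag{3}$$

Condition (2) holds for finite mixtures of atoms and of densities bounded below on intervals. The estimator uses none of the quantities in the assumption.

**Definition 2.2 (Admissible loss).** A function $F$ is admissible if, for some matrix $\Lambda$ with $\|\Lambda\|_{\rm HS}\le1$,
$$|F(x,y)-F(x',y')|\le\big(|\Lambda(x-x')|+|y-y'|\big)\big(1+|\Lambda x|+|\Lambda x'|+|y|+|y'|\big).$$

The rank of $\Lambda$ is unrestricted, which permits arbitrary widths. Suppose two random pairs have second-moment matrices of bounded operator norm. Cauchy–Schwarz gives
$$|\mathbb EF(x,y)-\mathbb EF(x',y')|\le C\big\{\mathbb E|\Lambda(x-x')|^2+\mathbb E|y-y'|^2\big\}^{1/2}. \tag{4}$$

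**Definition 2.3 (Equivariant rule).** A rule is a measurable, possibly randomized map from $(X,Y)$ to a finite list $(F_a^{X,Y})_a$ of functions. It is equivariant if, for every $(X,Y)$ and every orthogonal $d\times d$ matrix $O$, the list $(F_a^{XO,Y})_a$ has the same law as $(F_a^{X,Y}(O\,\cdot\,,\cdot))_a$.

Gradient flow, gradient descent and minibatch SGD on fully connected networks are equivariant when the first layer has a rotation-invariant initialization. Step sizes, momentum and weight decay are arbitrary. Any other rule becomes equivariant if it starts by applying a uniformly random rotation to its inputs.

## 3. The surrogate test law

For a subsample, regress $x$ on $y$ by least squares. Record the coefficient matrix and the average outer product of the residuals. Put $n_0=\lceil n^{1/2}\rceil$, and call the first $n_0$ observations *probes*. Denote the resulting pairs by

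- $(\widehat M,S)$ for the whole sample;
- $(M_{\rm p},S_{\rm p})$ for the probes;
- $(M',S')$ for the remaining observations.

**The frame.** Put $q=\lceil n^{1/5}\rceil$, and let $\Pi'_l$ be the spectral projection of $S'$ on $[l/q,(l+1)/q)$. For each $l\ge0$, take the range of $\Pi_l'$ if its rank is at most $q$. Otherwise take the column span of $\Pi'_lM'$. Let $K$ be the orthogonal projection on the sum of these subspaces.

**The variance profile.** For $\lambda\ge0$, let $\Pi'(\lambda)$ be the eigenprojection of $S'$ at its eigenvalue nearest to $\lambda$. Put
$$\widehat\varphi(\lambda)=\frac{\operatorname{tr}\{S_{\rm p}\Pi'(\lambda)\}}{\operatorname{tr}\Pi'(\lambda)}.$$

**The score.** Under $\widehat Q$, the label $y$ is drawn uniformly from $y_1,\dots,y_n$, and
$$x\mid y\sim N(KM_{\rm p}y,\widehat C),\qquad \widehat C=KS_{\rm p}K+(I-K)\widehat\varphi(S)(I-K). \tag{5}$$
The estimate of $P_0F$ is $\widehat QF$. After two eigendecompositions, it can be evaluated by forward passes on simulated points.

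## 4. An approximate symmetry

Let $Y_\perp$, a function of $Y$, have orthonormal columns spanning the orthogonal complement of the columns of $Y$. With $Z=Y_\perp^\top X$,
$$X=Y\widehat M^\top+Y_\perp Z,\qquad S=Z^\top Z/n. \tag{6}$$
With high probability $Y$ has rank $k$. Given such $Y$, the $n-k$ rows of $Z$ are independent $N(0,\Sigma)$ vectors, independent of $\widehat M$.

For small $s\ge0$, enlarge the probability space and write
$$Z=Z_s+\sqrt s\,G.$$
Here $G$ has independent standard Gaussian entries. The matrix $Z_s$ is independent of $G$ and has row covariance $\Sigma_s=\Sigma-sI$. The splitting is independent of the randomness of the rule. With $S_s=Z_s^\top Z_s/n$, we have $\|S-S_s\|\le C\sqrt s$ with high probability.

Let $H_s$ be $H$ shifted by $-s$. For $z\in\mathbb C^+$, let $w_s(z)\in\mathbb C^+$ be the unique solution of the Marchenko–Pastur equation
$$z=\Phi_s(w):=w+\gamma\int\frac{tw}{w-t}\,H_s(dt).$$
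We use three published facts.

- **(F1)** For deterministic $A_n$ of bounded trace norm,
$$\operatorname{tr}\Big[A_n\Big\{(S_s-z)^{-1}-\frac{w_s(z)}z(\Sigma_s-w_s(z))^{-1}\Big\}\Big]\to0$$
in probability [22].
- **(F2)** The eigenvalue counting measure of $S_s$, divided by $n$, converges to a measure $\nu_s$. It has mass $(\gamma-1)_+$ at zero and density $\operatorname{Im}w_s/(\pi|w_s|^2)$ on $(0,\infty)$. If $\gamma>1$, then $w_s(0)<0$ [23].
- **(F3)** If $r=0$, all eigenvalues of $S_s$ are within $o_P(1)$ of $\operatorname{supp}\nu_s$ [2].

The finite-$n$ support condition required in [2] holds here. Indeed, the gaps of the support are the images of intervals on which $\Phi_s'>0$ [23], and the finite-$n$ version of $\Phi_s$ converges locally uniformly off $\operatorname{supp}H_s$. Since $\gamma\ne1$, the nonzero eigenvalues of $S_s$ also lie in a fixed compact subset of $(0,\infty)$ with high probability.

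Let $U=(u_1,\dots,u_r)$ contain the spike eigenvectors of $\Sigma$, and put $\mathcal T=\operatorname{supp}H\cup\{t_1,\dots,t_r\}$. Unsubscripted constants $c,C$ in spectral estimates do not depend on $s$.

**Lemma 4.1 (Spectral regularity).** There are $a,s_0>0$ with the following properties. Let $\mathcal U$ be the closed $2a$-neighborhood of $\operatorname{supp}\nu_0\setminus\{0\}$, together with the isolated point $0$ if $\gamma>1$. For $0\le s\le s_0$:

(a) The function $w_s$ extends to the real axis, jointly continuously in $(s,z)$. On $\mathcal U$ we have $\operatorname{dist}(w_s+s,\mathcal T)\ge c$.

(b) The set $\operatorname{supp}\nu_s\setminus\{0\}$ is a finite union of intervals in the interior of $\mathcal U$. Each of its subintervals of length $\varepsilon$ has mass at least $c_s\varepsilon^{3/2}$.

(c) Each eigenvalue of $S_s$ is within $o_P(1)$ of $\operatorname{supp}\nu_s$ or of one of at most $r$ points $\lambda_j$ at distance at least $a$ from $\mathcal U$. Let $\Pi_j$ be the spectral projection for the eigenvalues near $\lambda_j$. With high probability, every unit vector in its range equals $\Pi_jUv$ for some $|v|\le C$.

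The proof is in Section S.A. We call $\Pi_{\rm out}=\sum_j\Pi_j$ the outlier projection of $S_s$.

Fix $s\in(0,s_0]$ and a small $\varepsilon>0$. Divide each interval in (b) into pieces with lengths in $[\varepsilon/2,\varepsilon]$, and extend the outer pieces by $\varepsilon$ into the gaps. Add the piece $\{0\}$ if $\gamma>1$. Call the pieces *windows*.

For a window $\mathsf I$, let $\Pi_{\mathsf I}$ be the spectral projection of $S_s$. Let $Q_{\mathsf I}$ project on the part of its range orthogonal to the columns of $\widehat M$. Put $d_{\mathsf I}=\operatorname{rank}Q_{\mathsf I}$ and
$$P=I-\sum_{\mathsf I}Q_{\mathsf I},\qquad \varphi_{\mathsf I}=\frac{\operatorname{tr}(\Sigma Q_{\mathsf I})}{d_{\mathsf I}},\qquad C^\circ=P\Sigma P+\sum_{\mathsf I}\varphi_{\mathsf I}Q_{\mathsf I}. \tag{7}$$
Let $Q^\circ$ be the law (1) with $(M,\Sigma)$ replaced by $(PM,C^\circ)$. Both $Q^\circ$ and $\widehat M$ are invariant under
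$$\mathcal G=\prod_{\mathsf I}SO(\operatorname{range}Q_{\mathsf I}),$$
where each factor acts as the identity on the orthogonal complement of its subspace.

**Lemma 4.2 (Weakly tilted rotations).** Fix the projections in (7). Let $R\in\mathcal G$ have independent factors $R_{\mathsf I}$, with Haar densities proportional to
$$\exp\operatorname{tr}(R_{\mathsf I}^\top A_{\mathsf I}R_{\mathsf I}A'_{\mathsf I}).$$
Suppose $\|A_{\mathsf I}\|\|A'_{\mathsf I}\|\le\rho d_{\mathsf I}$, where $\rho\le1/64$, and suppose $d_*=\min_{\mathsf I}d_{\mathsf I}\ge8$. For every fixed admissible $F$ and $u>0$,
$$\mathbb P\big\{|P_0F(R\,\cdot\,,\cdot)-Q^\circ F|>C(\rho+d_*^{-1})^{1/4}+u\big\}\le2e^{-cd_*u^2}.$$

**Theorem 4.3 (Symmetrization of the risk).** Fix $\delta>0$ and $s\in(0,s_0]$. For every sufficiently small $\varepsilon$, there is $c_1>0$ such that
$$\mathbb P\Big\{\max_a|P_0F_a-Q^\circ F_a|>\delta\Big\}\to0,$$
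uniformly over equivariant rules returning at most $e^{c_1n}$ admissible functions.

Both results are proved in Section S.A. The tilt of a window is small when its squared width is small compared with its mass. Lemma 4.1(b) ensures this even at the spectral edges.

## 5. Structure of the symmetrized moments

The law $Q^\circ$ depends on the unobserved matrix $S_s$ at a resolution much finer than $\|S-S_s\|$. The next result removes that dependence. On $\mathcal U$, define
$$\varphi_s(\lambda)=\frac{|w_s(\lambda)|^2}{\lambda}\quad(\lambda>0),\qquad \varphi_s(0)=\frac{-w_s(0)}{\gamma-1}.$$
Extend $\varphi_s$ continuously so that it vanishes at distance $a/2$ or more from $\mathcal U$, and put $\varphi=\varphi_0$. For an integer $L$, let $\mathcal K_L$ be the set of vectors
$$\sum_{i=0}^LS^i\widehat Ma_i+v,\qquad |a_i|\le L,\quad |v|\le L,$$
with $v$ in the outlier space of $S$.

**Theorem 5.1 (Finite-rank correction).** For every $\delta>0$ there is $L$ such that the following holds for all sufficiently small $s>0$ and then all sufficiently small $\varepsilon$. With high probability, the matrices $PM$ and $C^\circ-\varphi(S)$ map their unit balls into the $\delta$-neighborhood of $\mathcal K_L$.

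Section S.B contains the proof. It identifies the covariance correction with the commutator of a Hilbert transform and a continuous function. Such a commutator is compact.

## 6. Two obstructions

**Proposition 6.1 (Necessity of the restrictions on the rule).** Let $y$ be uniform on $\{\pm1\}$, let $\Sigma=I$, and let $M=\mu$ be an unknown unit vector. Put $\Delta=\gamma/(1+\gamma)$. Take any estimator computed from the sample and the returned functions. In each case below, some choice of $\mu$ and of the rule makes its largest error at least $\Delta/3$ with probability at least $1/2-o(1)$.

(i) The rule returns one admissible function, and it is either equivariant or constant.

(ii) The rule is equivariant and returns at most $5^d$ admissible functions.

The proof is in Section S.C.

## 7. Recovery of population-risk curves

**Theorem 7.1 (Risk recovery for all equivariant rules).** Under Assumption 2.1, for every $\delta>0$ there is $c>0$ such that
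$$\mathbb P\Big\{\max_a|\widehat QF_a-P_0F_a|>\delta\Big\}\to0,$$
uniformly over equivariant rules returning at most $e^{cn}$ admissible functions.

To apply the theorem, fix a depth $D$ and consider
$$h_0=x,\qquad h_l=\sigma_l(W_lh_{l-1}+\beta_l),\qquad f_\theta(x)=h_D,\qquad \theta=(W_l,\beta_l)_{l\le D}.$$
The widths are arbitrary. Each $\sigma_l$ is a $1$-Lipschitz map with $|\sigma_l(0)|\le1$. Let $F_\theta(x,y)=\ell(f_\theta(x),y)$, where
$$|\ell(u,y)-\ell(u',y')|\le C\big(|u-u'|+|y-y'|\big)\big(1+|u|+|u'|+|y|+|y'|\big).$$
This includes squared, logistic, cross-entropy, hinge and ramp losses. Put
$$\mathsf N(\theta)=1+\|W_1\|_{\rm HS}+\sum_{l\ge2}\|W_l\|+\sum_l|\beta_l|.$$

The width-$m$ mean-field network of [24] corresponds to $W_1=m^{-1/2}(w_1,\dots,w_m)^\top$, $\sigma_1(u)=m^{-1/2}\sigma(m^{1/2}u)$ and $W_2=m^{-1/2}(a_1,\dots,a_m)$. The Euclidean norm of $\theta$ is then the mean-field norm used there.

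A family of training paths is equivariant if replacing $X$ by $XO$ replaces $W_1$ by $W_1O$ along all the paths, jointly in law.

**Corollary 7.2 (Risk curves of equivariant paths).** Under Assumption 2.1, for every $\delta>0$ there is $c>0$ with the following property. Suppose an equivariant family has at most $e^{cn}$ continuous paths, whose total Euclidean length is at most $e^{cn}$ with high probability. Then, with high probability, every $\theta$ on every path satisfies
$$|\widehat QF_\theta-P_0F_\theta|\le\delta\,\mathsf N(\theta)^{2D}.$$

For gradient flow, let $\theta_0$ be independent of the sample, with law invariant under $W_1\mapsto W_1O$. Take $\ell^{\rm tr}\ge0$, $\kappa\ge0$, $\theta_*\in\{0,\theta_0\}$, and
$$\mathcal L_\kappa(\theta)=\frac1n\sum_i\ell^{\rm tr}(f_\theta(x_i),y_i)+\frac\kappa2|\theta-\theta_*|^2.$$
Let $\theta^\kappa_t$ solve $\dot\theta\in-\partial\mathcal L_\kappa(\theta)$ from $\theta_0$, with the dissipation bound $\int|\dot\theta_t|^2dt\le\mathcal L_\kappa(\theta_0)$ and a nonincreasing objective. These properties hold for $C^1$ objectives, and for Clarke subgradient flows of ReLU networks with the losses listed above [7]. A unique solution is automatically equivariant. If solutions are not unique, any equivariant selection may be used.

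**Corollary 7.3 (Gradient flows and stopping).** Under Assumption 2.1, let $\kappa$ range over a predetermined set of size $e^{o(n)}$, and let $T_n=e^{o(n)}$. If $\max_\kappa\mathcal L_\kappa(\theta_0)=O_P(1)$, then
$$\max_\kappa\sup_{t\le T_n}\frac{|\widehat QF_{\theta_t^\kappa}-P_0F_{\theta_t^\kappa}|}{\mathsf N(\theta_t^\kappa)^{2D}}\to0\quad\text{in probability}.$$
Suppose also that $\mathsf N(\theta_0)=O_P(1)$, and that either $T_n$ is bounded or $\kappa$ is bounded away from zero. Then the denominator can be omitted. In that case, minimizing the score over $(t,\kappa)$ gives excess population risk $o_P(1)$ relative to the best point on the realized curves.

These three results are proved in Section S.C. Theorem 7.1 also applies, without any horizon restriction, to the limit of a convergent flow or to an equivariantly chosen stopping time.

## S.A. Proofs for the approximate symmetry

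**Proof of Lemma 4.1.** *Continuity.* Write $w=w_s(z)$ and
$$\Phi_s(w)=w+\gamma\int t\,dH_s+\gamma\int\frac{t^2}{w-t}\,dH_s.$$
Taking imaginary parts gives
$$\gamma\int\frac{t^2}{|w-t|^2}\,dH_s\le1. \tag{8}$$
By Cauchy–Schwarz, $|w-z|\le C$. If $u=\operatorname{dist}(w,\operatorname{supp}H_s)\le1$, then (2) bounds the left side of (8) below by $c/u$. Hence $u\ge c$.

For bounded $z$, (8) also gives
$$\operatorname{Re}\Phi_s'(w)\ge2\gamma\int\frac{t^2(\operatorname{Im}w)^2}{|w-t|^4}\,dH_s\ge c(\operatorname{Im}w)^2.$$
Thus $|w_s'|\le C(\operatorname{Im}w)^{-2}$. The Schwarz–Pick inequality gives $|w_s'|\le\operatorname{Im}w/\operatorname{Im}z$. Together they imply $|w_s'|\le C(\operatorname{Im}z)^{-2/3}$. The functions $w_s$ are therefore uniformly $1/3$-Hölder on bounded sets. Uniqueness of the solution gives continuity in $s$ on $\mathbb C^+$, and joint continuity up to the axis follows.

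*Mass of subintervals.* Let $\lambda_0>0$. If $w_s(\lambda_0)$ is not real, the density is positive near $\lambda_0$. If it is real, $\Phi_s$ is real analytic and nonconstant near it. We may then write $\Phi_s(w)-\lambda_0=\pm\zeta(w)^p$, with $p\ge1$ and $\zeta$ a real analytic local coordinate.

On each side of $\lambda_0$, the point $\zeta(w_s(\lambda))$ lies on a fixed ray and has modulus $|\lambda-\lambda_0|^{1/p}$. If the ray is real, the density vanishes on that side. Otherwise $p\ge2$, and the density is at least a constant times $|\lambda-\lambda_0|^{1/2}$. Compactness gives the interval structure and the mass bound in (b).

*Choice of $\mathcal U$.* If $w_0(\lambda_0)=t_j$, then (3) gives $p=1$, so $\lambda_0\notin\operatorname{supp}\nu_0$. Choose $a$ so that $w_0$ avoids the spikes on the closed $3a$-neighborhood of $\operatorname{supp}\nu_0\setminus\{0\}$. Require also that $4a$ be below the lower bound on the nonzero eigenvalues. For small $s_0$, joint continuity gives (a) on that whole neighborhood, and (F2) gives it at zero. Weyl's inequality and $\|S-S_s\|\le C\sqrt s$ give the inclusion in (b).

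*Outliers.* The compression of $S_s$ to $U^\perp$ satisfies (F3). Let $v$ be a unit vector with $|(S_s-\lambda)v|=o_P(1)$, where $\operatorname{dist}(\lambda,\operatorname{supp}\nu_s)\ge u>0$. Projecting on $U^\perp$ gives
$$(u-o_P(1))\,|(I-UU^\top)v|\le C|U^\top v|+o_P(1).$$
Hence $|U^\top v|\ge c\min(u,1)$ with high probability.

By (F1), the limiting spectral measure of $u_j$ has Stieltjes transform $w_s/\{z(t_j-s-w_s)\}$. Off $\operatorname{supp}\nu_s$, it can charge only a point at which $w_s=t_j-s$. There is at most one such point, namely $\Phi_s(t_j-s)$, and it lies outside the $3a$-neighborhood. This locates the outliers.

The same inequality, applied to the range of $\Pi_j$, gives $\Pi_jUU^\top\Pi_j\succeq c\Pi_j$. The last assertion of (c) follows. ∎

**Proof of Lemma 4.2.** *Concentration.* Consider one factor $SO(m)$, with tilt $h(R)=\operatorname{tr}(R^\top ARA')$. In the Hilbert–Schmidt metric,
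$$\|\nabla h\|\le2\rho m,\qquad |\operatorname{Hess}h|\le4\rho m,$$
where the first norm is the matrix operator norm. The Ricci curvature is $(m-2)/4$, so the weighted curvature is at least $m/8$.

The Bakry–Émery criterion and Herbst's argument [1, Section 4.4] give deviation probability at most $2e^{-d_*u^2/16}$ for every $1$-Lipschitz function on $\mathcal G$. By (4), the function $R\mapsto P_0F(R\,\cdot\,,\cdot)$ is $C$-Lipschitz. It remains to locate its mean.

*Coupling to Haar measure.* Let $\Xi$ be an $m\times m$ matrix of independent Brownian motions. The diffusion
$$dR=\frac{d\Xi-R\,d\Xi^\top R}{\sqrt2}-\frac{m-1}{2}R\,dt+\nabla h(R)\,dt$$
on $SO(m)$ has generator $\Delta_{SO(m)}+\nabla h\cdot\nabla$. Its unique invariant law is the tilted law. Let $R'$ solve the same equation with the same $\Xi$ and with $h=0$. By compactness the pair has an invariant law. Its marginals are the tilted law and Haar measure.

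Put $N=RR'^\top$. We use the rules $d\Xi\,A\,d\Xi=A^\top dt$ and $d\Xi^\top A\,d\Xi=\operatorname{tr}(A)I\,dt$. The drift of $N$ is then
$$-(m-1)N+\frac{m-2}{2}I+\frac{\operatorname{tr}N}{2}N+\nabla h(R)R'^\top.$$
Define
$$E=\tfrac12(R-R')(R-R')^\top=I-\tfrac12(N+N^\top),\qquad \tau=\frac{\operatorname{tr}E}{m}\in[0,2].$$
The expected drift vanishes at stationarity. Taking its symmetric part gives
$$(m-2)\,\mathbb EE+m\,\mathbb E(\tau E)\preceq m(\mathbb E\tau+4\rho)I. \tag{9}$$
The trace of (9) gives $\mathbb E\tau^2\le4(\rho+m^{-1})$. Since $\tau E\succeq0$, substituting back gives $\mathbb EE\preceq C(\rho+m^{-1})^{1/2}I$.

Couple all the factors independently in this way. The difference $R-R'$ is block diagonal, so
$$\mathbb E\|\Lambda(R-R')\|_{\rm HS}^2\le C(\rho+d_*^{-1})^{1/2}.$$
By (4), passing to Haar measure changes the mean by at most $C(\rho+d_*^{-1})^{1/4}$.

*Haar measure versus $Q^\circ$.* Under Haar measure, $R'x$ has the law of
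$$Px+\sum_{\mathsf I}|Q_{\mathsf I}x|\,v_{\mathsf I},$$
jointly with $y$. Here the $v_{\mathsf I}$ are independent uniform unit vectors in the ranges of the $Q_{\mathsf I}$.

Replace $|Q_{\mathsf I}x|$ by $\varphi_{\mathsf I}^{1/2}\chi_{\mathsf I}$, where the $\chi_{\mathsf I}^2$ are independent chi-square variables with $d_{\mathsf I}$ degrees of freedom. The resulting law is $Q^\circ$. By Gaussian concentration, both radii are within $C$ of $(\varphi_{\mathsf I}d_{\mathsf I})^{1/2}$ in $L^2$. After applying $\Lambda$, the mean squared change is therefore at most
$$C\sum_{\mathsf I}\frac{\|\Lambda Q_{\mathsf I}\|_{\rm HS}^2}{d_{\mathsf I}}\le\frac C{d_*}.$$
Another use of (4) finishes the proof. ∎

**Proof of Theorem 4.3.** Take the polar decomposition $Z_s=J\Theta$, where $\Theta=(nS_s)^{1/2}$. Condition on $(Y,\widehat M,\Theta)$. This fixes $\mathcal G$ and $Q^\circ$.

The law of $Z_s$ is invariant under left rotations. Hence $J$ is uniform among the partial isometries with initial space $\operatorname{range}\Theta$. With respect to uniform measure times Lebesgue measure, $\omega=(J,Z)$ has density
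$$p(\omega)\propto\exp\Big\{-\frac{\|Z\|_{\rm HS}^2}{2s}+\frac{\operatorname{tr}(Z^\top J\Theta)}s\Big\}.$$
The action $\omega R=(JR,ZR)$ of $\mathcal G$ preserves the reference measure.

Given $\omega$, draw $R$ with Haar density $p(\omega R)/\bar p(\omega)$, where $\bar p(\omega)=\int p(\omega R)\,dR$. Then $\omega R$ has the same law as $\omega$. Indeed, $\bar p$ is invariant, and a change of variables gives
$$\iint f(\omega R)\frac{p(\omega)p(\omega R)}{\bar p(\omega)}\,dR\,d\omega
=\int f(\omega)p(\omega)\frac{\int p(\omega R^{-1})\,dR}{\bar p(\omega)}\,d\omega=\int fp.$$

By (6), the data matrix corresponding to $\omega R$ is $XR$. Equivariance of the rule and invariance of $Q^\circ$ now give
$$\max_a|P_0F_a-Q^\circ F_a|\ \overset{d}{=}\ \max_a|P_0F_a(R\,\cdot\,,\cdot)-Q^\circ F_a|. \tag{10}$$
On the right, $R$ is conditionally independent of the list $(F_a)$ given $\omega$. This is the only property of the rule that we use.

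Put $\Upsilon=Z^\top J=\Theta+\sqrt s\,G^\top J$. The conditional density of $R$ is proportional to $\exp\{\operatorname{tr}(R^\top\Upsilon R\Theta)/s\}$. Both $R$ and $\Theta$ commute with every $\Pi_{\mathsf I}$, so this density factorizes over windows. The zero window has no tilt.

For any other window, choose an eigenvalue $\vartheta_{\mathsf I}$ of $\Theta$ on the range of $\Pi_{\mathsf I}$. Subtracting scalars changes the trace only by a constant. The factor therefore has the form in Lemma 4.2, with
$$A_{\mathsf I}=s^{-1}\Pi_{\mathsf I}(\Upsilon-\vartheta_{\mathsf I})\Pi_{\mathsf I},\qquad A'_{\mathsf I}=(\Theta-\vartheta_{\mathsf I})\Pi_{\mathsf I}.$$
We have $\|A'_{\mathsf I}\|\le C\varepsilon\sqrt n$. Given $Z_s$, the block $\Pi_{\mathsf I}G^\top J\Pi_{\mathsf I}$ is a square standard Gaussian matrix of order at most $d_{\mathsf I}+k$. With high probability its norm is at most $3\sqrt{d_{\mathsf I}}$.

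Lemma 4.1(b) gives $d_{\mathsf I}\ge c_s'n\varepsilon^{3/2}$ with high probability. Consequently,
$$\frac{\|A_{\mathsf I}\|\|A'_{\mathsf I}\|}{d_{\mathsf I}}
\le C\Big\{\frac{n\varepsilon^2}{sd_{\mathsf I}}+\Big(\frac{n\varepsilon^2}{sd_{\mathsf I}}\Big)^{1/2}\Big\}\le C_s\varepsilon^{1/4}.$$
None of these events involves the rule. For small $\varepsilon$, Lemma 4.2 bounds by $2e^{-c_2n}$ the conditional probability that any one term on the right of (10) exceeds $\delta$. A union bound with $c_1=c_2/2$ proves the theorem. ∎

## S.B. Proofs for the symmetrized moments

Let $e,e'$ range over the columns of $\widehat M$, $M$ and $U$. These vectors are bounded with high probability and independent of $Z_s$. For continuous $f$,
$$\widehat M^\top f(\Sigma)\widehat M=M^\top f(\Sigma)M+\gamma\Big(\int tf(t)\,dH\Big)\Omega^{-1}+o_P(1). \tag{11}$$
Cross terms between $\widehat M-M$ and bounded deterministic vectors tend to zero.

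We may therefore pass to a subsequence on which all the signed measures $e^\top1_{dt}(\Sigma)e'$ converge in probability. Their limits $\pi_{ee'}$ are deterministic and supported on $\mathcal T$. The constants below do not depend on the subsequence, so this loses no generality.

For $\lambda\in\mathcal U$ and $t\in\mathcal T-s$, define
$$\psi_s(\lambda,t)=\frac{t}{|t-w_s(\lambda)|^2}\quad(\lambda>0),\qquad \psi_s(0,t)=\frac1{t-w_s(0)},$$
and
$$p_{ee'}(\lambda)=\varphi_s(\lambda)\int\psi_s(\lambda,t-s)\,\pi_{ee'}(dt),\qquad
j_{ee'}(\lambda)=\int(t-s)\psi_s(\lambda,t-s)\,\pi_{ee'}(dt).$$
Put $b(z)=w_s(z)/z$. By (F1) and the equation for $w_s$,
$$n^{-1}\operatorname{tr}\{\Sigma_s(S_s-z)^{-1}\}\to b(z)-1.$$
Stieltjes inversion in (F1) then gives the following weak limits on $\mathcal U$:
$$\begin{aligned}
n^{-1}\operatorname{tr}\{\Sigma_s1_{d\lambda}(S_s)\}&\to\varphi_s\,d\nu_s,\\
e^\top1_{d\lambda}(S_s)e'&\to p_{ee'}\,d\nu_s,\\
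e^\top1_{d\lambda}(S_s)\Sigma_se'&\to j_{ee'}\varphi_s\,d\nu_s.
\end{aligned} \tag{12}$$
The last two limits may also have atoms at the $\lambda_j$.

By Lemma 4.1(a), the functions $\varphi_s,p_{ee'},j_{ee'}$ are bounded and equicontinuous on $\mathcal U$, uniformly in $s$. Since $\Phi_s(0)=0$, the function $w_s$ has no zero on $\mathcal U\setminus\{0\}$. Hence $\varphi_s,\psi_s\ge c$, and the density in (F2) is uniformly bounded.

Let $\mathsf p$ be the $k\times k$ matrix of the $p_{ee'}$ for the columns of $\widehat M$. By (11),
$$cI\preceq\mathsf p(\lambda)\preceq CI\qquad(\lambda\in\mathcal U). \tag{13}$$

**Lemma S.B.1 (Two-point limit).** Put $\bar\nu=\nu_s+\sum_j\delta_{\lambda_j}$. There is a bounded bilinear form $\mathsf B$ on $L^2(\bar\nu)$ such that
$$e^\top f(S_s)\Sigma_sg(S_s)e'\to\mathsf B(f,g)$$
in probability, for bounded $f,g$ that are continuous $\bar\nu$-almost everywhere. Let $T_{ee'}$ be the operator representing its restriction to $L^2(\nu_s)$.

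(a) For each $\delta>0$ there is a compact set $\mathcal C_\delta\subset C(\mathcal U)$, independent of $s$, with the following property. The operator $T_{ee'}-\varphi_sp_{ee'}$ maps the unit ball of $L^2(\nu_s)$ into the $\delta$-neighborhood of $\mathcal C_\delta$ in $L^2(\nu_s)$.

(b) For $f\in L^2(\nu_s)$,
$$\mathsf B(f,1_{\{\lambda_j\}})=\mathsf B(1,1_{\{\lambda_j\}})\int\frac{f(\lambda)\varphi_s(\lambda)}{\lambda_j-\lambda}\,\nu_s(d\lambda).$$

**Proof.** *Resolvents.* Condition on $e,e'$. For nonreal $z$, write $g_z(\lambda)=(\lambda-z)^{-1}$ and $\mathsf G(z)=g_z(S_s)$. Let $\zeta_i$ be row $i$ of $Z_s$, and let $\mathsf G_i$ be the resolvent with that row removed. Then
$$\mathsf G\zeta_i=\mathsf G_i\zeta_i/b_i,\qquad b_i=1+\zeta_i^\top\mathsf G_i\zeta_i/n.$$
Here $b_i\to b(z)$ in probability, and $|b_i|^{-1}\le|z|/|\operatorname{Im}z|$. Using primes for evaluation at $z'$,
$$e^\top\mathsf GS_s\mathsf G'e'=\frac1n\sum_i\frac{(e^\top\mathsf G_i\zeta_i)(\zeta_i^\top\mathsf G_i'e')}{b_ib_i'}.$$
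The numerators have bounded second moments. Also
$$(\mathsf G-\mathsf G_i)e=-\mathsf G\zeta_i(\zeta_i^\top\mathsf G_ie)/n\to0\quad\text{in }L^2.$$
Integrating over $\zeta_i$ shows that $e^\top\mathsf G\Sigma_s\mathsf G'e'$ and $bb'e^\top\mathsf GS_s\mathsf G'e'$ have asymptotically equal means.

Both quantities are $O(n^{-1/2})$-Lipschitz in $Z_s$, because $\|Z_s\mathsf G\|/\sqrt n$ is bounded. Both therefore concentrate. Let $\mathsf a(z)$ be the limit of $e^\top S_s\mathsf G(z)e'$. The resolvent identity gives
$$\mathsf B(g_z,g_{z'})=b(z)b(z')\frac{\mathsf a(z)-\mathsf a(z')}{z-z'}. \tag{14}$$

Linear combinations of the $g_z$ are dense among continuous functions on compact sets. Moreover,
$$|e^\top f(S_s)\Sigma_sg(S_s)e'|\le\|\Sigma\|\,|f(S_s)e|\,|g(S_s)e'|.$$
With (12), this gives the form $\mathsf B$, a bound uniform in $s$, and the stated convergence.

*A commutator identity.* Letting $z'\to\infty$ in (14) gives $\mathsf B(g_z,1)=b(z)\mathsf a(z)$, and likewise for $\mathsf B(1,g_z)$. Also $\lambda g_z=1+zg_z$ and $\int g_z\varphi_s\,d\nu_s=b(z)-1$. Substitution verifies
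$$\mathsf B(\lambda f,g)-\mathsf B(f,\lambda g)
=\mathsf B(f,1)\int g\varphi_s\,d\nu_s-\mathsf B(1,g)\int f\varphi_s\,d\nu_s \tag{15}$$
for resolvents. By density it holds for all $f,g$. Taking $g=1_{\{\lambda_j\}}$ and replacing $f$ by $f/(\lambda-\lambda_j)$ proves (b).

*Compactness.* Define
$$(\mathsf Hg)(\lambda)=\text{p.v.}\int_{\lambda'\ne\lambda}\frac{g(\lambda')}{\lambda-\lambda'}\,\nu_s(d\lambda').$$
The measure $\nu_s$ consists of a bounded density and at most one atom, separated from it. Boundedness of the Hilbert transform on $L^2(\mathbb R)$ therefore gives $\|\mathsf H\|\le C$.

Write $j=j_{ee'}$, and identify functions with multiplication operators. Put
$$T^{\rm c}=\varphi_s(j\mathsf H-\mathsf Hj)\varphi_s.$$
Replacing $j$ by a polynomial $\tilde j$ changes $T^{\rm c}$ by at most $C\|j-\tilde j\|_\infty$ in norm. By equicontinuity, at any given accuracy the degree and coefficients of $\tilde j$ can be bounded independently of $s$.

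The commutator $\tilde j\mathsf H-\mathsf H\tilde j$ has the polynomial kernel $\{\tilde j(\lambda)-\tilde j(\lambda')\}/(\lambda-\lambda')$, apart from a bounded multiple of the projection on $1_{\{0\}}$. The function $1_{\{0\}}$ is continuous on $\mathcal U$. Hence $T^{\rm c}$ is compact and has the approximation property in (a).

*The diagonal part.* By (12) and (15), $T_{ee'}-T^{\rm c}$ commutes with multiplication by $\lambda$. It is therefore multiplication by a uniformly bounded function $\omega$.

To identify $\omega$, fix $\lambda_0>0$ in the support and put $f_\eta=\sqrt\eta\,g_{\lambda_0+i\eta}$. As $\eta\downarrow0$, these functions stay bounded and tend weakly to zero in $L^2(\bar\nu)$. Neither $T^{\rm c}$ nor the atoms contribute in the limit. Writing $\nu_s'$ for the density, we obtain for almost every $\lambda_0$
$$\mathsf B(f_\eta,\bar f_\eta)\to\pi\omega(\lambda_0)\nu_s'(\lambda_0).$$
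On the other hand, (12) and (14) give
$$\mathsf B(f_\eta,\bar f_\eta)=|b(\lambda_0+i\eta)|^2\operatorname{Im}\mathsf a(\lambda_0+i\eta)
\to\pi\varphi_s(\lambda_0)p_{ee'}(\lambda_0)\nu_s'(\lambda_0).$$
Thus $\omega=\varphi_sp_{ee'}$ away from the atom at zero. The operator $T_{ee'}-\varphi_sp_{ee'}$ differs from $T^{\rm c}$ by a bounded multiple of $1_{\{0\}}$, which proves (a). ∎

**Proof of Theorem 5.1.** In this proof $\Pi_{\rm out}$ refers to $S_s$. With high probability $P=P_{\rm b}+\Pi_{\rm out}$, where $P_{\rm b}$ projects on the span of the columns of the matrices $\Pi_{\mathsf I}\widehat M$.

The matrix $\Sigma^\circ=\sum_{\mathsf I}\varphi_{\mathsf I}\Pi_{\mathsf I}$ commutes with $P$, and $C^\circ=\Sigma^\circ+P(\Sigma-\Sigma^\circ)P$. By (12), $\varphi_{\mathsf I}-s$ converges to the $\nu_s$-average of $\varphi_s$ on $\mathsf I$. For small $s$ and $\varepsilon$, with high probability,
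$$\big\|C^\circ-\varphi_s(S_s)-P\{\Sigma_s-\varphi_s(S_s)\}P\big\|\le\delta. \tag{16}$$

Bounded vectors in the outlier space already have the required form. It remains to treat $P_{\rm b}\zeta$ for three kinds of vectors $\zeta$:

1. $Mv$, with $|v|\le1$;
2. $\Sigma_sv$, with $v$ in the unit ball of the outlier space;
3. $\{\Sigma_s-\varphi_s(S_s)\}v$, with $v$ in the unit ball of $\operatorname{range}P_{\rm b}$.

In every case, for all windows,
$$\widehat M^\top\Pi_{\mathsf I}\zeta=\int_{\mathsf I}\mathsf h\,d\nu_s+o_P(1), \tag{17}$$
where $\mathsf h$ is within $C\delta$, in $L^2(\nu_s)$, of a compact subset of $C(\mathcal U;\mathbb R^k)$ that does not depend on $s$ or $\varepsilon$.

In the first case this follows from (12). In the second it follows from Lemma 4.1(c) and Lemma S.B.1(b). In the third, write $v=\sum_\alpha g_\alpha(S_s)\widehat M_\alpha$, where the $\widehat M_\alpha$ are the columns of $\widehat M$ and the $g_\alpha$ are constant on windows. By (13), $\|g_\alpha\|_{L^2(\nu_s)}\le C$, so Lemma S.B.1(a) applies. The errors in (17) are uniform in $v$, because the coefficients range over bounded sets of fixed finite dimension.

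By (13) and the Weierstrass theorem, there is an $\mathbb R^k$-valued polynomial $\mathsf g$ with
$$\|\mathsf h-\mathsf p\mathsf g\|_{L^2(\nu_s)}\le C\delta.$$
Its degree and coefficients are bounded in terms of $\delta$ only. Put
$$\tilde\zeta=(I-\Pi_{\rm out})\sum_\alpha\mathsf g_\alpha(S_s)\widehat M_\alpha.$$
Since $\widehat M^\top\Pi_{\mathsf I}\widehat M\to\int_{\mathsf I}\mathsf p\,d\nu_s$, equations (13) and (17) give
$$|P_{\rm b}(\zeta-\tilde\zeta)|^2
\le C\sum_{\mathsf I}\frac{\big|\int_{\mathsf I}(\mathsf h-\mathsf p\mathsf g)\,d\nu_s\big|^2}{\nu_s(\mathsf I)}+o_P(1)
\le C\delta^2+o_P(1).$$
Replacing $\mathsf g$ by a constant on each window shows that $|P_{\rm b}\tilde\zeta-\tilde\zeta|\le C_\delta\varepsilon$.

Together with (16), this proves the assertion with $S_s,\varphi_s$ in place of $S,\varphi$. The error is at most $C\delta$, and $L$ does not depend on $s$.

Finally, take $s$ small. Since $\|S-S_s\|\le C\sqrt s$, the powers up to $L$ and the outlier projections of the two matrices become arbitrarily close. So do $\varphi_s(S_s)$ and $\varphi(S)$, by Lemma 4.1(a) and polynomial approximation. Rescaling $\delta$ completes the proof. ∎

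## S.C. Proofs for risk-curve recovery and the obstructions

**Proof of Theorem 7.1.** Fix $\delta\in(0,1)$. Choose $L$, then $s$, then $\varepsilon$, so that Theorems 4.3 and 5.1 both apply. All inequalities below hold with high probability. We show that the moments in (5) are close to those of $Q^\circ$.

*Step 1: equivariant subspaces.* Suppose at most $n$ subspaces, each of dimension at most $\sqrt n$, are chosen equivariantly from the sample. In each, take a uniformly rotated $1/4$-net of the unit sphere. There are $e^{o(n)}$ net points in total.

For each net point $v$, the functions $(v^\top x)y_\alpha$ and $(v^\top x)^2$ are admissible. Theorem 4.3 bounds $v^\top(M-PM)\Omega$ and the difference between the second moments of $v^\top x$ under $P_0$ and $Q^\circ$. The usual net argument gives, for the projection $\Pi$ on each of the subspaces,
$$\|\Pi(M-PM)\|+\|\Pi(\Sigma-C^\circ)\Pi\|\le C\delta. \tag{18}$$

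*Step 2: the frame.* The projection $K$ is equivariant, independent of the probes, and of rank $O_P(n^{2/5})=o_P(n_0)$. Gaussian mean and covariance bounds give
$$\|K(M_{\rm p}-M)\|+\|K(S_{\rm p}-\Sigma)K\|=o_P(1). \tag{19}$$

The least-squares formulas give $\|\widehat M-M'\|=o_P(1)$ and
$$\Big\|S-S'-\frac1n\sum_{i\le n_0}\xi_i\xi_i^\top\Big\|=o_P(1).$$
Let $A$ be independent of the probes, with bounded norm and rank $o(n)$. Gaussian matrix norm bounds give
$$\Big\|\frac1n\sum_{i\le n_0}\xi_i\xi_i^\top A\Big\|=O_P\Big(\sqrt{\frac{n_0+\operatorname{rank}A}{n}}\Big).$$
Telescope differences of powers, and then approximate by polynomials. For every fixed continuous $f$, this yields
$$\|\{f(S)-f(S')\}A\|=o_P(1). \tag{20}$$

The matrix $\sum_l(l/q)\Pi'_l$ commutes with $K$ and is within $1/q$ of $S'$. Applying (20) with $A=K$ therefore gives
$$\|(I-K)f(S)K\|=o_P(1). \tag{21}$$
Since $KM'=M'$, it follows that $\|(I-K)S^i\widehat M\|=o_P(1)$ for $i\le L$.

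The range of $K$ also contains all the outlier eigenvectors of $S'$, since their cells have bounded rank. Apply (20) with $A=U$ and with $f$ a continuous cutoff around $\lambda_j$. By Lemma 4.1(c), the outlier space of $S$ is then asymptotically contained in $\operatorname{range}K$. Thus $\sup_{v\in\mathcal K_L}|(I-K)v|=o_P(1)$, and Theorem 5.1 gives
$$\|(I-K)PM\|+\|(I-K)\{C^\circ-\varphi(S)\}\|\le3\delta. \tag{22}$$

*Step 3: the variance profile.* Apply (18) and Theorem 5.1 to the sample without the probes. Take as subspaces the lines spanned by the eigenvectors $v$ of $S'$ with eigenvalue $\lambda\in\mathcal U\setminus\{0\}$. These eigenvalues are almost surely simple.

The limits in (12) have no atoms in that set, so $\max_v|M'^\top v|=o_P(1)$. The vectors $v$ are also orthogonal to the outlier space. They are therefore asymptotically orthogonal to the set $\mathcal K_L$ of this subsample, and
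$$\max_v|v^\top\Sigma v-\varphi(\lambda)|\le C\delta.$$
If $\gamma>1$, the normalized trace of $\Sigma$ on the null space of $S'$ converges to $\varphi(0)$, by (12).

Condition on the observations other than the probes. Bernstein's inequality and a union bound over at most $n+1$ eigenprojections give
$$\sup_\lambda\Big|\widehat\varphi(\lambda)-\frac{\operatorname{tr}\{\Sigma\Pi'(\lambda)\}}{\operatorname{tr}\Pi'(\lambda)}\Big|=o_P(1).$$
In particular, $\widehat\varphi$ is bounded. Every eigenvalue of $S$ in $\mathcal U$ is within $o_P(1)$ of $\operatorname{supp}\nu_0$, and hence of an eigenvalue of $S'$. Thus $|\widehat\varphi-\varphi|\le C\delta$ at those eigenvalues. Since $I-K$ asymptotically annihilates the outlier space,
$$\|(I-K)\{\widehat\varphi(S)-\varphi(S)\}(I-K)\|\le C\delta. \tag{23}$$

*Step 4: comparison of the laws.* Equations (18), (19) and (22) give $\|KM_{\rm p}-PM\|\le C\delta$.

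Now decompose $\widehat C-C^\circ$ into blocks relative to $K$. The block on $\operatorname{range}K$ is controlled by (18) and (19). The off-diagonal blocks are controlled by (21) and (22), and the remaining block by (22) and (23). Hence $\|\widehat C-C^\circ\|\le C\delta$, and the two matrix square roots differ in norm by at most $C\sqrt\delta$.

The empirical label law converges to the law of $y$ in quadratic Wasserstein distance. Couple the labels optimally, and generate both inputs from the same standard Gaussian vector. By (4),
$$\sup_{F\ \text{admissible}}|\widehat QF-Q^\circ F|\le C\sqrt\delta.$$
This event does not depend on the rule under evaluation. Combining it with Theorem 4.3 and rescaling $\delta$ proves the theorem. ∎

**Proof of Corollary 7.2.** Take $\Lambda=W_1/\mathsf N(\theta)$. Induction over the layers gives
$$|f_\theta(x)-f_\theta(x')|\le\mathsf N(\theta)^D|\Lambda(x-x')|,\qquad |f_\theta(x)|\le C\mathsf N(\theta)^D(1+|\Lambda x|).$$
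Hence $F_\theta/\{C\mathsf N(\theta)^{2D}\}$ is admissible.

Suppose $|\theta-\theta'|\le1$. Changing one layer at a time gives
$$|f_\theta(x)-f_{\theta'}(x)|\le C\mathsf N(\theta)^D\big\{|(W_1-W_1')x|+|\theta-\theta'|(1+|\Lambda x|)\big\}.$$
Both $P_0$ and, with high probability, $\widehat Q$ have bounded second-moment matrices. For either law $Q$, Cauchy–Schwarz gives
$$|QF_\theta-QF_{\theta'}|\le C\mathsf N(\theta)^{2D}|\theta-\theta'|. \tag{24}$$

Mark each path at arc-length spacing $1/n$, keeping at most $(n+1)e^{cn}$ marks in total. Arc length and $\mathsf N$ are rotation invariant. The normalized losses at the marks therefore form an equivariant rule. For small $c$, Theorem 7.1 controls all the marks, and (24) extends the bound to the paths. ∎

**Proof of Corollary 7.3.** By the dissipation bound and Cauchy–Schwarz, each path has length at most $\{T_n\mathcal L_\kappa(\theta_0)\}^{1/2}$. Corollary 7.2 then applies for every $\delta$.

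If $T_n$ is bounded, the same estimate gives $|\theta_t^\kappa-\theta_0|=O_P(1)$ uniformly. If $\kappa$ is bounded away from zero, use $|\theta_t^\kappa-\theta_*|^2\le2\mathcal L_\kappa(\theta_0)/\kappa$. In both cases $\mathsf N(\theta_t^\kappa)=O_P(1)$ uniformly. The excess risk of a score minimizer is at most twice the uniform error of the score. ∎

**Proof of Proposition 6.1.** For a unit vector $v$, the function $F_v(x,y)=yv^\top x$ is admissible, and its risk is $v^\top\mu$.

Give $\mu$ the uniform prior on the sphere, and let $\mu'$ be a conditionally independent posterior draw. The posterior density is proportional to $\exp(n\widehat M^\top\mu)$, so returning $F_{\mu'}$ is an equivariant rule.

Since $\widehat M-\mu\sim N(0,I/n)$, the component of $\mu$ along $\widehat M$ tends to $(1+\gamma)^{-1/2}$. The same holds for $\mu'$. Given the sample, their remaining components have independent uniform directions. Hence $\mu^\top\mu'\to1-\Delta$.

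For (i), the pairs $(\text{sample},F_\mu)$ and $(\text{sample},F_{\mu'})$ have the same law. For each fixed $\mu$, the first is produced by a constant rule. The two risks are $1$ and $1-\Delta+o_P(1)$. The probabilities that the estimator is within $\Delta/3$ of the risk in the two experiments therefore sum to at most $1+o(1)$. One experiment has the stated failure probability on average over $\mu$, and hence for some $\mu$.

For (ii), return $F_v$ for all $v$ in a uniformly rotated $1/2$-net of the sphere, of size at most $5^d$. Then
$$\max_v|v^\top(\mu-\mu')|\ge\tfrac12|\mu-\mu'|\to\sqrt{\Delta/2}>\tfrac23\Delta.$$
With high probability, no list of estimates is within $\Delta/3$ of the risks for both $\mu$ and $\mu'$. These two vectors are exchangeable given everything the estimator sees, which proves (ii). ∎
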